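\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\mmse}{mmse}

\title{A Square Law for the Communication of Information Gradients\\ in Mobile Robot Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{When robots search for sources by climbing the gradient of mutual information, each robot's gradient depends on the states of all the others. This paper determines how many bits a coalition of $n$ robots must receive to account for the rest of the team. We assume a known finitely supported prior, Gaussian noise, bounded signals with bounded derivatives, and a sender that knows all robot states. Let $B$ be the information that the other robots' measurements add about the part of the environment seen by the coalition. For any fixed root-mean-square error per robot, $O(1+B^2/n)$ bits suffice on average, whatever the size of the team. The message only selects a few of the coalition's own simulated measurements. For small fixed error, order $B^2/n$ is necessary in the worst case, for all $B$ between constant multiples of $\sqrt n$ and $n$. Take a Markov field prior with bounded range and alphabet, and short-range sensors that fill a cube of side $R$. Then the cost is $O(1)$ bits in the plane, and its worst case in three dimensions is $\Theta(R)$ bits. It grows with the diameter of the coalition, although the coupling grows with its surface.}
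\end{abstract}

\section{Introduction}
\label{sec:intro}
A robot team that looks for gas leaks, radio transmitters, or survivors should avoid measuring what its members are about to learn anyway. Mutual information (MI) between the sources and the joint measurements accounts for this redundancy, and its gradient provides a natural control law \cite{Schwager}. The same feature makes the law hard to distribute, since the value of one robot's measurement depends on where every other robot is. In this paper, we ask how much a group of robots has to be told about the others in order to know its own gradient.

Existing controllers either circulate global information or neglect part of the team. Julian et al.\ \cite{Julian} and Meyer et al.\ \cite{Meyer} use consensus or flooding over the network. Hoffmann and Tomlin \cite{Hoffmann} approximate the objective using single sensors or pairs. Dames et al.\ \cite{Dames} form coalitions of robots with overlapping footprints. Our starting point is the work of Atanasov, Le Ny, and Pappas \cite{ALP}, which combines two ideas. The gradient is estimated from a few simulated measurements, and each robot discards all sensors outside its neighborhood. The second step rests on a decoupling statement \cite[Thm.~5]{ALP}, which is not correct as stated (see Sec.~\ref{sec:prob}). We show that the first idea can repair the second. A coalition may ignore the other sensors, provided it is told \emph{which} of its simulated measurements to use.

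The influence of distant data has also been studied outside robotics. El Alaoui and Montanari \cite{EAM} prove that posterior marginals on amenable graphs can be computed locally, for almost every rate of side information. Imry and Ma \cite{IM} predicted, and Aizenman and Wehr \cite{AW} proved, that disorder removes the bulk effect of boundary conditions in planar spin systems. Their argument compares a boundary cost with fluctuations of the order of the square root of the volume. Chatterjee \cite{Chatterjee} made it quantitative for the random-field Ising model by shifting the Gaussian disorder, and Dario, Harel, and Peled \cite{DHP} treated general planar systems. These are the closest precedents for our analysis, and Corollary~\ref{cor:zero} is a statement of the same kind. They tell us when the influence of the surroundings vanishes. We know of no earlier result that determines how many bits describe this influence when the boundary cost dominates, as it can in three dimensions.

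\textbf{Contributions}: We consider bounded smooth signals in Gaussian noise, a known finite prior, and a fully informed sender. We prove that a coalition of $n$ sensors with coupling $B$ to the rest of the team needs $O(1+B^2/n)$ bits to learn its gradient to a fixed accuracy per sensor. Since the coupling enters through its square, \textit{the message is much shorter than $B$ itself} when $1\ll B\ll n$. No correlation decay or generic choice of the noise level is assumed. For small fixed error we prove \textit{a matching worst-case lower bound} for $B$ between orders $\sqrt n$ and $n$. We also attain the bound with nearest-neighbor Markov fields in three dimensions, where the worst-case cost for a cube of side $R$ is \textit{exactly of order $R$}.

Sec.~\ref{sec:prob} states the problem. Sec.~\ref{sec:alg} develops the algorithm and its guarantees, and Sec.~\ref{sec:lower} gives the lower bound. Sec.~\ref{sec:app} applies both to spatial fields. Two longer constructions are in the appendices.

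\section{Problem Formulation}
\label{sec:prob}
The unknown state $y$ of the sources takes finitely many values and has a known prior, such as an occupancy grid or a particle distribution. A \emph{coalition} $Q$ consists of $n$ sensors with states $x_i\in\mathbb{R}^{d_x}$. Their signals depend on a part $y_Q$ of $y$, and they measure
\begin{equation}
\label{eq:obs}
z_i=h_i(x_i,y_Q)+v_i,\qquad i=1,\ldots,n,
\end{equation}
where the $v_i$ are independent standard Gaussian variables. The functions $h_i$ are continuously differentiable in $x_i$. We write $u_i:=\nabla_{x_i}h_i$ and assume that, at the current states,
\begin{equation}
\label{eq:bounds}
|h_i|\le\bar h,\qquad \|u_i\|\le 1 .
\end{equation}
The second bound fixes the unit of length. We stack the scalars into vectors $z,h,v$ and usually suppress the states. Norms are Euclidean. Information is measured in nats and message lengths in bits.

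Let $\xi$ collect the measurements of all sensors outside $Q$. Their number and their models are arbitrary. We require only that $(y,\xi)$ is independent of $v$ and that its law does not depend on the coalition's states. The coalition's part of the team gradient and its \emph{coupling} to the team are
\[
g:=\nabla_{x_1,\ldots,x_n}I(y;z,\xi),\qquad B:=I(y_Q;\xi\mid z).
\]
Both depend on the states of the outside sensors. We use the following standard identity (cf.\ \cite{PV}):
\begin{equation}
\label{eq:grad}
g_i=\E\bigl[(h_i-\E[h_i\mid z,\xi])\,u_i\bigr].
\end{equation}
To obtain it, note that $I(y;z,\xi)$ equals $-\E\log p(h+v\mid\xi)$ up to terms that do not involve $x_i$. Differentiating the density in its parameter gives a term of mean zero. Differentiating its argument gives $\E[(z_i-\E[h_i\mid z,\xi])u_i]$, and $\E[v_iu_i]=0$.

It is tempting to compute $g_i$ from nearby sensors alone. According to \cite[Thm.~5]{ALP}, the sensors whose fields of view miss that of sensor $i$ may be dropped if their measurements are independent of $z_i$. For a counterexample in the setting of that paper, take independent standard Gaussians $y_1,y_2$ and
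\[
z_1=xy_1+v_1,\qquad z_2=y_1+y_2+v_2,\qquad z_3=y_2+v_3 .
\]
Sensors 1 and 3 have disjoint views and independent measurements. At $x=1$, the derivative of the MI in $x$ is the posterior variance of $y_1$. It equals $2/5$ without sensor 3 and $3/8$ with it. The proof in \cite{ALP} needs independence conditional on $z_2$, which fails here. Distant sensors therefore matter, and we measure how much as follows.

\begin{problem}[Gradient Delivery]
\label{prob:main}
A sender knows the prior, the sensor models, and all sensor states. The coalition knows the prior, the models, and its own states. The two share randomness that is independent of the states. The sender transmits one word of a prefix-free binary code, after which the coalition outputs an estimate $\hat g$. The protocol is $\epsilon$-accurate on a family of outside configurations if, for each of them,
\[
\E\|\hat g-g\|^2\le\epsilon^2n .
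\]
Its cost is the supremum of the expected word length over the family. Find the least possible cost.
\end{problem}

Sending a quantized copy of $g$ costs order $n$ bits. The sender in Problem~\ref{prob:main} may be a base station or the rest of the team acting together. We count only what the coalition receives. The sender's computation and the upkeep of the common prior are not counted.

\section{Gradient Ascent with Selected Simulations}
\label{sec:alg}
\subsection{Replacing the Other Sensors by a Shift}
A coalition that ignores the rest of the team can draw a pair $(y_Q,v)$ from the law $P_0:=p(y_Q)\otimes\mathcal N(0,I_n)$ and evaluate
\begin{equation}
\label{eq:pi}
\pi_i(y_Q,v):=\bigl(h_i(y_Q)-\hat h_i(h(y_Q)+v)\bigr)\,u_i(y_Q),\qquad \hat h_i(z):=\E[h_i\mid z].
\end{equation}
By \eqref{eq:grad}, the mean of $\pi$ is the gradient $g^0$ of $I(y;z)$. Also, $\|\pi\|\le2\bar h\sqrt n$. The function $\pi$ involves nothing outside the coalition. Nevertheless, its mean under a slightly different law is close to the team gradient.

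\begin{theorem}
\label{thm:tilt}
Assume \eqref{eq:obs} and \eqref{eq:bounds}. For every outside configuration and every $\Delta>0$, there is a law $P$ for the pair $(y_Q,v)$ such that
\[
\|g-\E_P\pi\|\le\Delta
\qquad\text{and}\qquad
D(P\,\|\,P_0)\le\frac{B^2}{2\Delta^2},
\]
where $D$ denotes relative entropy.
\end{theorem}

The proof combines the variational bound on MI \cite{BA} with the argument of Br{\o}ndsted and Rockafellar \cite{BR}, which places an approximate subgradient near an exact one.

\begin{proof}
For $a=(a_1,\ldots,a_n)$ with $a_i\in\mathbb{R}^{d_x}$, let $a\cdot u$ be the vector with entries $a_i^Tu_i(y_Q)$, and put $z^a:=h+v+a\cdot u$. All densities of $z$ below are those of the unshifted model \eqref{eq:obs}. Define
\[
\Phi(a):=\E\log\frac{p(z^a)}{p(z^a\mid y_Q)},\qquad
\Phi_\xi(a):=\E\log\frac{p(z^a\mid\xi)}{p(z^a\mid y_Q)} .
\]
We have
\[
\frac{p(z\mid\xi)}{p(z\mid y_Q)}=\sum_{y'}p(y'\mid\xi)\exp\Bigl(z^T\bigl(h(y')-h(y_Q)\bigr)-\tfrac12\|h(y')\|^2+\tfrac12\|h(y_Q)\|^2\Bigr),
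\]
and likewise without $\xi$. The logarithm of this sum is smooth and convex in $z$, with bounded gradient. Hence $\Phi$ and $\Phi_\xi$ are convex and differentiable. By \eqref{eq:grad} and \eqref{eq:pi},
\begin{equation}
\label{eq:gradPhi}
\nabla\Phi_\xi(0)=-g,\qquad \nabla\Phi(a)=-\E\,\pi(y_Q,v+a\cdot u).
\end{equation}

Next we compare the two functions. Let $f(z,\xi):=p(z\mid\xi)/p(z)$ and $\rho(y_Q,\xi):=p(y_Q\mid\xi)/p(y_Q)$. For each fixed $z$, the function $f(z,\cdot)$ has mean one under the marginal law of $\xi$. Given $(y_Q,v)$, the vector $z^a$ is fixed and $\xi$ has density $\rho(y_Q,\cdot)$ with respect to that marginal. Thus $\E[f(z^a,\xi)/\rho(y_Q,\xi)]\le1$, and Jensen's inequality gives
\[
\Phi_\xi(a)-\Phi(a)=\E\log f(z^a,\xi)\le\E\log\rho=I(y_Q;\xi)\qquad\text{for every }a.
\]
At $a=0$ the left side equals $I(z;\xi)$. Since $z$ and $\xi$ are independent given $y_Q$, we have $I(y_Q;\xi)-I(z;\xi)=B$. The convexity of $\Phi_\xi$ now yields
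\[
\Phi(a)\ge\Phi_\xi(0)-g^Ta-I(y_Q;\xi)=\Phi(0)-g^Ta-B .
\]

So the function $\Psi(a):=\Phi(a)-\Phi(0)+g^Ta$ vanishes at $0$ and is at least $-B$ everywhere. Consequently, $\Psi(a)+\Delta\|a\|$ has a minimizer $a^*$, and $\Delta\|a^*\|\le B$. Minimality gives $\Psi(a^*+e)-\Psi(a^*)\ge-\Delta\|e\|$ for all $e$, whence $\|\nabla\Psi(a^*)\|\le\Delta$.

Let $P$ be the law of $(y_Q,v+a^*\cdot u)$. By \eqref{eq:gradPhi}, $\nabla\Psi(a^*)=g-\E_P\pi$. Given $y_Q$, the laws $P$ and $P_0$ differ by a shift of a standard Gaussian vector. Therefore
\[
D(P\,\|\,P_0)=\tfrac12\E\|a^*\cdot u\|^2\le\tfrac12\|a^*\|^2\le\frac{B^2}{2\Delta^2}.\qedhere
\]
\end{proof}

A first consequence is a valid decoupling statement. If $B$ is small compared with $\sqrt n$, the coalition needs no message.

\begin{corollary}
\label{cor:zero}
Under \eqref{eq:obs} and \eqref{eq:bounds}, $\ \frac1n\|g-g^0\|^2\le 8\bar hB/\sqrt n$.
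\end{corollary}
\begin{proof}
By Pinsker's inequality, $P$ and $P_0$ are within total variation distance $B/(2\Delta)$. Hence $\|g-g^0\|\le\Delta+2\bar h\sqrt n\,B/\Delta$. Take the infimum over $\Delta>0$.
\end{proof}

\subsection{Algorithm}
For larger $B$, the coalition needs samples from $P$. Describing the shift $a^*$ would take $nd_x$ numbers. It is cheaper to point to suitable entries in a list of samples from $P_0$. This device is due to Harsha et al.\ \cite{Harsha} and was used for model compression by Havasi et al.\ \cite{Havasi}. We need the following form, established by Li and El Gamal in the proof of \cite[Thm.~1]{LEG}.

\begin{lemma}[\cite{LEG}]
\label{lem:select}
Let $\omega_1,\omega_2,\ldots$ be independent samples from $P_0$, and let $D(P\,\|\,P_0)<\infty$. Using this list and independent randomness, one can choose an index $J\ge1$ such that $\omega_J$ has law $P$ and $\E\log_2J\le D(P\,\|\,P_0)/\ln2+2$.
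\end{lemma}

The resulting protocol is Alg.~\ref{alg:main}. The coalition generates only the selected entries. It never uses the outside sensor models or the prior beyond $y_Q$.

\begin{algorithm}[htb]
\caption{Gradient Delivery by Selected Simulations}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Shared}: $N_z:=\lceil 8\bar h^2/\epsilon^2\rceil$ independent lists $(\omega^l_j)_{j\ge1}$ of independent samples from $P_0$
\State \textbf{Sender}: Obtain $P$ from Thm.~\ref{thm:tilt} with $\Delta^2=\epsilon^2n/2$
\For{$l=1,\ldots,N_z$}
  \State Choose $J_l$ from list $l$ by Lemma~\ref{lem:select}, with fresh randomness
  \State Send $J_l$ in the prefix-free Elias code, which uses $2\lfloor\log_2J_l\rfloor+1$ bits
\EndFor
\State \textbf{Coalition}: \textbf{return} $\hat g=\frac1{N_z}\sum_{l}\pi(\omega^l_{J_l})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Square law]
\label{thm:upper}
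Assume \eqref{eq:obs} and \eqref{eq:bounds}, and let $\epsilon>0$. For every outside configuration, Alg.~\ref{alg:main} satisfies $\|\E\hat g-g\|^2\le\epsilon^2n/2$ and $\E\|\hat g-g\|^2\le\epsilon^2n$. Its expected message length is at most
\begin{equation}
\label{eq:cost}
\Bigl\lceil\frac{8\bar h^2}{\epsilon^2}\Bigr\rceil\Bigl(5+\frac{3B^2}{\epsilon^2n}\Bigr)\ \text{bits}.
\end{equation}
\end{theorem}
\begin{proof}
The selected entries are independent with law $P$. The squared bias is at most $\Delta^2=\epsilon^2n/2$, and the variance is at most $4\bar h^2n/N_z\le\epsilon^2n/2$. Thm.~\ref{thm:tilt} gives $D(P\,\|\,P_0)\le B^2/(\epsilon^2n)$. By Lemma~\ref{lem:select} and $2/\ln2<3$, each index takes at most $5+3B^2/(\epsilon^2n)$ bits on average.
\end{proof}

The theorem has a consequence that involves no sender. Fix the coalition, and consider $\mathcal N$ outside configurations with coupling at most $B$ whose gradients are pairwise more than $4\epsilon\sqrt n$ apart. By Markov's inequality, $\hat g$ identifies the configuration with probability at least $3/4$. Fano's inequality then bounds $\frac34\log_2\mathcal N-1$ by \eqref{eq:cost}. Thus, for fixed $\epsilon$ and $\bar h$, the rest of the team can affect the coalition's gradient in only $\exp(O(1+B^2/n))$ distinguishable ways.

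\subsection{Convergence Analysis}
Let a team of $N$ sensors be divided into coalitions, and let $F(x)$ be the MI of the whole team for a fixed prior. At iteration $t$, every coalition runs Alg.~\ref{alg:main} with fresh lists, and the team updates $x_{t+1}=x_t+\gamma_t\hat g_t$. The sender can reproduce this update from its own messages. It therefore needs to be told only the initial states.

\begin{corollary}
Suppose that the states are unconstrained, \eqref{eq:bounds} holds at all states, and $\nabla F$ is Lipschitz. If $\gamma_t>0$, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^2<\infty$, then $\liminf_t\frac1N\E\|\nabla F(x_t)\|^2\le\epsilon^2/2$.
\end{corollary}
\begin{proof}
Given $x_t$, the squared bias of $\hat g_t$ is at most $\epsilon^2N/2$, and $\|\hat g_t\|^2\le4\bar h^2N$. Let $L$ be the Lipschitz constant. The inequality $2g^T(g+e)\ge\|g\|^2-\|e\|^2$ gives
\[
\E F(x_{t+1})-\E F(x_t)\ge\frac{\gamma_t}2\Bigl(\E\|\nabla F(x_t)\|^2-\frac{\epsilon^2N}2\Bigr)-2L\bar h^2N\gamma_t^2 .
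\]
Sum over $t$ and use that $F$ lies between $0$ and the entropy of $y$.
\end{proof}

\section{Optimality of the Square Law}
\label{sec:lower}
In this section, we show that no protocol improves on the dependence on $B$ and $n$ in \eqref{eq:cost}.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $C\epsilon\sqrt n\le B_0\le\epsilon^2n$. Then there are a prior, a coalition of $n$ sensors with $\bar h=1$, and a family of outside configurations with $B\le B_0$, on which every $\epsilon$-accurate protocol costs at least $cB_0^2/(\epsilon^2n)$ bits.
\end{theorem}

All sensors in the construction have signals $h_i=x_is_i$. Here $s_i=(-1)^{b_i}$ encodes a bit of $y$, and the scalar state $x_i$ sets the signal strength. Coalition sensors have $x_i=1$. By \eqref{eq:grad}, their gradients are the minimum mean-square errors $g_i=\mmse(s_i\mid z,\xi)$.

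For a linear code $\cC\subseteq\F^\nu$, let $b$ be uniform on $\cC$, let $z_i=s_i+v_i$, and define
\[
\alpha(\cC):=\frac1\nu\sum_{i=1}^\nu\mmse(s_i\mid z).
\]
For every linear map $M$ on $\cC$,
\begin{equation}
\label{eq:coset}
\frac1\nu\sum_{i=1}^\nu\mmse(s_i\mid z,Mb)=\alpha(\ker M).
\end{equation}
Indeed, given $Mb$, the word $b$ is uniform on a coset of $\ker M$. Changing the signs of the measurements according to a coset representative reduces this case to $\ker M$.

The building block is a \emph{switch}: a group of $\nu$ sensors whose average gradient changes by a constant when $O(\sqrt\nu)$ bits are revealed.

\begin{lemma}
\label{lem:switch}
There are absolute constants $\beta\ge1$ and $\delta\in(0,1)$ with the following property. For every $\nu=8^J$, $J\ge0$, there are a linear code $\cC\subseteq\F^\nu$ and a linear map $M:\cC\to\F^m$ such that
\[
m\le3\beta\sqrt\nu\qquad\text{and}\qquad\alpha(\cC)-\alpha(\ker M)\ge2\delta .
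\]
\end{lemma}

We call $Mb$ the \emph{key} of the switch. The lemma is proved in Appendix~A. The construction there is recursive, which will allow us to embed it in space.

Now let $y$ consist of $K$ independent uniform words of $\cC$. The coalition has one sensor for each of their $K\nu\le n$ bits, and its remaining sensors have zero signal. Each bit of the $l$th key is observed by $L$ outside sensors, and all sensors of that key have the same state $T_l\in\{0,1\}$. This defines a family of outside configurations indexed by $T\in\{0,1\}^K$.

\begin{lemma}
\label{lem:many}
If $4me^{-L/2}\le\delta$ and $K\nu\ge16\epsilon^2n/\delta^2$, then every protocol that is $\epsilon$-accurate on this family costs at least $K/6$ bits.
\end{lemma}
\begin{proof}
By independence, the block of $g$ that belongs to switch $l$ depends only on $T_l$. If $T_l=0$, its entries have average $\alpha(\cC)$. If $T_l=1$, the key can be recovered from $\xi$ with error probability at most $me^{-L/2}$. Estimates in $[-1,1]$ have squared error at most $4$, so by \eqref{eq:coset} the average is then at most $\alpha(\ker M)+\delta$. The two possible blocks are therefore at distance at least $\delta\sqrt\nu$.

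Let $T$ be uniform. Estimate $T_l$ by choosing the possible block nearest to the corresponding block of $\hat g$, and let $p_l$ be the error probability. An error implies a squared distance of at least $\delta^2\nu/4$ from the true block. Hence $\sum_lp_l\le4\epsilon^2n/(\delta^2\nu)\le K/4$.

The expected length of a prefix-free message is at least its information about $T$, given the shared randomness. By Fano's inequality and the concavity of the binary entropy $H_2$, this is at least $\sum_l(1-H_2(p_l))\ge K(1-H_2(1/4))\ge K/6$ bits.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Put $\epsilon_0:=\delta/12$ and $n_0:=16\epsilon^2n/\delta^2$, so that $n_0\le n/9$. Since $B_0\le\epsilon^2n$, the number $\nu_0:=(6\beta n_0/B_0)^2$ is at least $1$. Choose a power $\nu$ of $8$ in $[\nu_0,8\nu_0)$ and set $K:=\lceil n_0/\nu\rceil$. For a large enough $C$, the assumption $B_0\ge C\epsilon\sqrt n$ gives $\nu\le n_0$. Then $n_0\le K\nu\le2n_0\le n$.

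The outside measurements depend on $y$ only through the keys. Thus
\[
B\le Km\le3\beta K\sqrt\nu\le6\beta n_0/\sqrt\nu\le B_0 .
\]
For $L$ large enough, Lemma~\ref{lem:many} applies. It remains to note that $K\ge n_0/(8\nu_0)=B_0^2/(288\beta^2n_0)$.
\end{proof}

\section{Applications}
\label{sec:app}
We now specialize to sources spread over a region. Let $y=(y_c)$ be indexed by the cells of a finite box in $\mathbb Z^d$, with distances taken in the maximum norm. We speak of a \emph{$(q,r)$-field} if the following hold:
\begin{enumerate}
\item[(A1)] Each $y_c$ takes at most $q$ values.
\item[(A2)] The prior is a product of nonnegative factors, each involving a set of cells of diameter at most $r$.
\item[(A3)] The signal of each sensor depends only on the cells within distance $r$ of its own cell, and the noise is independent across sensors.
\end{enumerate}
A Bayesian update adds factors of diameter at most $2r$. Hence every posterior of a $(q,r)$-field is a $(q,2r)$-field. The upper bounds below thus hold at every step of a mission, with constants that do not depend on the past measurements.

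\begin{theorem}
\label{thm:field}
Consider a $(q,r)$-field. Let the coalition have one sensor, satisfying \eqref{eq:obs} and \eqref{eq:bounds}, in each cell of a cube of side $R$. Let all other sensors lie outside the cube, and let $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] Alg.~\ref{alg:main} is $\epsilon$-accurate at cost at most $C\epsilon^{-4}(1+R^{d-2})$, where $C$ depends only on $d,q,r,\bar h$. For $d=1$ and $R\ge C\epsilon^{-4}$, no message is needed.
\item[(b)] Let $d=3$. There are absolute constants $q,c,R_0,\epsilon_0>0$ such that for every $R\ge R_0$ there is a $(q,1)$-field, with $\bar h=1$, on which every $\epsilon_0$-accurate protocol costs at least $cR$ bits. The outside sensors may be placed arbitrarily far from the cube.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Let $S$ be the set of cells within distance $r$ of the cube, so that we may take $y_Q=y_S$. Let $S'$ be the set of cells within distance $r$ of its complement. No factor meets both $S\setminus S'$ and $S'\setminus S$. The fields on these two sets are therefore independent given $y_{S\cap S'}$, and
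\[
B\le I(y_S;\xi)\le I(y_S;y_{S'})\le|S\cap S'|\log q=O(R^{d-1}).
\]
Apply Thm.~\ref{thm:upper} and Corollary~\ref{cor:zero} with $n=R^d$.
\end{proof}

Part (b) is proved in Appendix~B. The cube is divided into order $R$ switches, each with order $R^2$ sensors and a key of order $R$ bits. All the keys together have order $R^2$ bits, which is just what can be carried through one face of the cube.

The theorem separates ground teams from teams that fill a volume. In the plane, a message of bounded length serves a coalition of any size. (We do not claim that a message is necessary there.) In space, exchanging states within a fixed radius can leave a constant error per sensor. Yet $O(R)$ well-chosen bits always supply what the $R^3$ sensors are missing.

\section{Conclusion}
For bounded signals in Gaussian noise, the effect of the other sensors on a coalition's MI gradient can be reproduced by a small change in the law of its own simulations. At a small fixed accuracy, this leads to a worst-case communication cost of order $B^2/n$ for $B$ between orders $\sqrt n$ and $n$, and of order $R$ for a cube in a three-dimensional Markov field.

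The results have definite limits. The error is absolute and averaged over the coalition, so the bounds are of interest mainly when there are many sources. The sender is fully informed, and we give no efficient way to compute its message. The lower bounds use specially designed priors with hard constraints. They concern the gradient, and do not bound the communication needed to reach a good value of the objective. Finally, the bounds differ in their dependence on the accuracy, which is $\epsilon^{-4}$ in Thm.~\ref{thm:upper} and $\epsilon^{-2}$ in Thm.~\ref{thm:lower}. Closing this gap and treating binary detectors remain open.

\appendix
\section*{Appendix A: Proof of Lemma \ref{lem:switch}}
We begin with one-shot versions of Slepian--Wolf coding \cite{SW} and of the leftover hash lemma \cite{HILL}. It is known that, for memoryless sources, a square-root number of bits separates these two regimes \cite{Hayashi}. We exploit that window at every level of a tree.

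\begin{lemma}
\label{lem:hash}
Let $X$ be a random binary vector, let $W$ be side information, and put $\ell:=-\log_2\Prob(X\mid W)$. Let $G$ be an independent random binary matrix with $j$ rows, such that $\Prob(Gx=0)=2^{-j}$ for all $x\ne0$.
\begin{enumerate}
\item[(i)] $X$ can be recovered from $(W,G,GX)$ with error probability at most $\E\min\{1,2^{\ell-j}\}$.
\item[(ii)] Let $U$ be independent and uniform on $\F^j$. The total variation distance between $(W,G,GX)$ and $(W,G,U)$ is at most $(2\,\E\min\{1,2^{j-\ell}\})^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda:=\Prob(GX\mid W,G)/\Prob(X\mid W)\ge1$. Each $x\ne X$ satisfies $Gx=GX$ with probability $2^{-j}$, so $\E[\Lambda\mid X,W]\le1+2^{\ell-j}$. A posterior sample differs from $X$ with conditional probability $1-1/\Lambda\le\min\{1,\Lambda-1\}$. This proves (i).

The likelihood ratio of the two laws in (ii), evaluated at $(W,G,GX)$, is $2^{j-\ell}\Lambda$. By Jensen's inequality, their Bhattacharyya coefficient satisfies
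\[
A=\E(2^{j-\ell}\Lambda)^{-1/2}\ge\E(1+2^{j-\ell})^{-1/2}\ge1-\E\min\{1,2^{j-\ell}\}.
\]
The squared total variation distance is at most $1-A^2\le2(1-A)$.
\end{proof}

A uniformly random Toeplitz matrix maps each nonzero vector to a uniform one. It thus satisfies the hypothesis of Lemma~\ref{lem:hash}, and so does a stack of two independent such matrices.

Fix $J$ and a constant $\beta\ge2$, and put $t_k:=\beta\min\{k,J+1-k\}^2$ for $1\le k\le J$. We construct codes $\cC_k\subseteq\F^{8^k}$ and maps $M_k:\cC_k\to\F^{m_k}$, and track the gap
\[
\Gamma_k:=\alpha(\cC_k)-\alpha(\ker M_k).
\]
Start with $\cC_0=\F$ and the identity map $M_0$. Then $\Gamma_0$ is the mean-square error of a uniform sign given one measurement, a positive absolute constant. In the recursion, $C$ denotes absolute constants that do not depend on $\beta$.

\paragraph{Concentration.} At level $k\ge1$, let $b$ be uniform on the product code $\cC_{k-1}^8$. Let $X=X(b)$ be the concatenation of the eight keys given by $M_{k-1}$. Put $\ell:=-\log_2\Prob(X\mid z)$ and $\mu:=\E\ell$. The variables $z_i':=s_iz_i$ are independent $\mathcal N(1,1)$. Writing $s(c)$ for the sign vector of a word $c$, linearity gives
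\[
\ell=\log_2\sum_{c\in\cC_{k-1}^8}e^{s(c)^Tz'}-\log_2\sum_{c\in\ker X}e^{s(c)^Tz'} .
\]
Each partial derivative in $z'$ has magnitude at most $2/\ln2<3$. By the Gaussian Poincar\'e inequality, $\operatorname{Var}\ell\le9\cdot8^k$.

The variable $\ell_i:=-\log_2\Prob(X\mid z,b_i)$ has the same form, with both sums restricted to $c_i=0$. It obeys the same variance bound. Also $\E\ell_i\ge\mu-1$, since $b_i$ is a single bit. Let $w:=t_k8^{k/2}$. By Chebyshev's inequality, each of $\ell$ and $\ell_i$ is within $w/2$ of its mean, except with probability at most $36/t_k^2$.

\paragraph{Recursion.} Let $G$ and $G'$ be independent random Toeplitz matrices with
\[
j_k:=\max\{0,\lfloor\mu-w\rfloor\}\qquad\text{and}\qquad m_k:=\lceil2w\rceil+1\le3w
\]
rows, respectively. Define
\begin{equation}
\label{eq:rec}
\cC_k:=\{b\in\cC_{k-1}^8: GX(b)=0\},\qquad M_kb:=G'X(b).
\end{equation}

First, $G$ alone reveals little about any one bit. If $j_k>0$, then $j_k\le\mu-w$. Lemma~\ref{lem:hash}(ii) with $W=(z,b_i)$ lets us replace $GX$ by an independent uniform vector, at a cost in total variation of at most
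\[
\bigl(72/t_k^2+2^{2-w/2}\bigr)^{1/2}\le C/t_k .
\]
Since the squared error is bounded by $4$, we get $\mmse(s_i\mid z,G,GX)\ge\mmse(s_i\mid z)-C/t_k$. This is trivial if $j_k=0$. Averaging over $i$ and using \eqref{eq:coset},
\[
\E_G\,\alpha(\cC_k)\ge\alpha(\cC_{k-1})-C/t_k .
\]

Second, $G$ and $G'$ together reveal $X$. Since $j_k+m_k\ge\mu+w$, Lemma~\ref{lem:hash}(i) with $W=z$ recovers $X$ with error probability at most $36/t_k^2+2^{-w/2}\le C/t_k$. Substitute the recovered value into the estimator $\E[s_i\mid z,X]$. By \eqref{eq:coset},
\[
\E_{G,G'}\,\alpha(\ker M_k)\le\alpha(\ker M_{k-1})+C/t_k .
\]

Hence some choice of $(G,G')$ has $\Gamma_k\ge\Gamma_{k-1}-C/t_k$. We fix it and proceed to the next level. Since $\sum_k1/t_k\le4/\beta$, a large enough absolute constant $\beta$ ensures $\Gamma_J\ge\Gamma_0/2$ for every $J$. Finally, $m_J\le3\beta8^{J/2}$, because $t_J=\beta$ for $J\ge1$ and $m_0=1$. The lemma follows with $\delta:=\Gamma_0/4$. \hfill$\blacksquare$

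\section*{Appendix B: Proof of Thm. \ref{thm:field}(b)}
We realize the family of Lemma~\ref{lem:many} as a Markov field by laying out the circuits that check \eqref{eq:rec}. All implied constants are absolute. The routing step is a version of the classical embedding of networks in three-dimensional space \cite{KB}.

\begin{lemma}
\label{lem:route}
Let $V$ be a cube of cells, and let $Y\subseteq\mathbb Z$ have exactly $\sigma\ge1$ elements in each of the three coordinate ranges of $V$. Consider wires whose ends lie in $V$, on vertical lines with both horizontal coordinates in $Y$. Suppose that each such line holds at most $\kappa$ ends. Then the wires can be routed in $V$ so that each cell meets at most $5\kappa$ straight segments, and each cell that is used has a coordinate in $Y$.
\end{lemma}
\begin{proof}
Orient the wires. Route each one vertically to a height in $Y$, then along the first axis, then along the second axis, and vertically to its end. Say that two wires conflict if their starting points have the same second coordinate, or their end points have the same first coordinate. Each wire conflicts with fewer than $2\kappa\sigma$ others. So $2\kappa\sigma$ colors suffice to give conflicting wires different colors. Assign $2\kappa$ colors to each height. Every horizontal line then carries at most $2\kappa$ segments, and every vertical line at most $\kappa$.
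\end{proof}

\paragraph{One switch.} Place the $8^J$ bits of a switch in the cells of a dyadic cube of side $2^J$. Do this so that the level-$k$ blocks of Appendix~A occupy the dyadic subcubes of side $2^k$.

Each level-$k$ block needs a circuit that computes $GX$ and $G'X$ from the keys of its eight children. Since $j_k\le\mu\le8m_{k-1}$ and $t_k\le\beta k^2$, this circuit has $O(k^22^{3k/2})$ inputs and outputs, uniformly in $J$. Multiplication by a Toeplitz matrix reduces to multiplication of polynomials. For polynomials of degree $N$ over $\F$, the latter takes $O(N\log N\log\log N)$ gates \cite{Schonhage}. Hence $O(2^{1.7k})$ gates suffice. After inserting copy gates, we may assume bounded fan-in and fan-out.

To keep the levels from accumulating in the same cells, we give them different coordinates. Let $Y_0:=\mathbb Z$. For $k\ge1$, let $Y_k$ be the set of odd multiples of $2^{\lfloor k/10\rfloor}$. Every integer belongs to at most eleven of these sets. For $k\ge1$, the set $Y_k$ has period dividing $2^k$, and it has at least $2^{0.9k-1}$ elements in every interval of $2^k$ consecutive integers.

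A level-$k$ subcube therefore meets at least $2^{1.8k-2}$ vertical lines with both horizontal coordinates in $Y_k$. Place its gates inside it, on these lines, with $O(1)$ gates per line. Its wires join these gates to each other and to the outputs of its eight children. Route them by Lemma~\ref{lem:route} with $Y=Y_k\cup Y_{k-1}$ and $\kappa=O(1)$.

Subcubes of the same level are disjoint, and level $k$ uses only cells with a coordinate in $Y_k\cup Y_{k-1}$. Each cell thus serves $O(1)$ levels and holds $O(1)$ gates and wire segments in total.

\paragraph{Many switches.} Let the coalition's cube be $\{0,\ldots,R-1\}^3$. Let $\lambda=2^J$ be the smallest power of two with $\lambda^{3/2}\ge3\beta R$. Then $\lambda=O(R^{2/3})$, and $\lambda\le R$ for large $R$. Place $K:=\lfloor R/\lambda\rfloor^3$ switches, each with $\nu=\lambda^3$ bits, in disjoint dyadic subcubes. Then
\[
K\nu\ge R^3/8\qquad\text{and}\qquad K\ge c'R
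\]
for an absolute constant $c'>0$. The sensors in the remaining cells have zero signal.

A vertical stack contains at most $R/\lambda$ switches. Their keys have at most $3\beta R\lambda^{1/2}\le\lambda^2$ bits in total. Since $\lambda^2$ vertical lines pass through the stack, we can reserve a separate line for each key bit. Inside each switch, connect the key bits to their reserved lines by Lemma~\ref{lem:route} with $Y=\mathbb Z$. Run a wire along each reserved line, upward to any desired distance from the cube and then for $R$ more cells. Put an outside sensor in each of these last $R$ cells, observing the bit on the wire. These steps add $O(1)$ segments to each cell.

\paragraph{The prior.} Let $y_c$ list the code bit of cell $c$, if any, the outputs of its gates, and one bit for each wire segment through it. This gives an alphabet whose size $q$ is an absolute constant. Impose three kinds of constraints: the gate relations, equality of consecutive bits along each wire, and the vanishing of the outputs $GX$. Each constraint involves one cell or two adjacent cells. The uniform law on the solutions is proportional to the product of their indicators, so it defines a $(q,1)$-field.

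All auxiliary bits are functions of the code bits. The solutions are thus in one-to-one correspondence with $K$-tuples of words of $\cC_J$, and we have obtained the family of Lemma~\ref{lem:many} with $L=R$ and $n=R^3$. For large $R$ we have $4me^{-R/2}\le4R^2e^{-R/2}\le\delta$. With $\epsilon_0=\delta/12$, we also have $K\nu\ge n/8\ge16\epsilon_0^2n/\delta^2$. Every $\epsilon_0$-accurate protocol therefore costs at least $K/6\ge c'R/6$ bits. \hfill$\blacksquare$

\end{document}
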